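# Worst-Case Limits of Saturated Gains and Disturbance Feedback in Stochastic Tube-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded noise, stochastic model predictive control can enforce hard input limits by saturating a linear error feedback or by feeding back saturated disturbances. This work gives lower bounds on the steady-state tube width of both designs, for violation levels below $1/4$. We construct Schur stable plants with four states and one input on which, in the limit of small Gaussian noise, no constant saturated gain narrows the open-loop tube by more than an arbitrarily small fraction, whatever the tube shape. Saturated disturbance feedback narrows it by an arbitrarily large factor. On slow scalar plants with only the noise mean and variance known, the ranking is reversed. There, disturbance feedback stays within a constant factor of the open-loop half-width $R$ unless its terms couple on the order of $\sqrt R$ past disturbances. An explicit law shows that this threshold is sharp up to a constant.

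**Index Terms.** Stochastic model predictive control, chance constraints, saturating actuators, performance limitations.

## I. Introduction

Tube-based Stochastic Model Predictive Control (SMPC) plans a nominal trajectory and confines the deviation from it to probabilistic reachable sets (PRS) [4]. The state constraints are tightened by these sets, so their width determines which problems are feasible. Feedback narrows the tube, but under unbounded noise it must be made nonlinear to respect hard input limits.

Two ways of doing so have been developed. Karam, Tacchi-Bénard and Fiacchini [1], [2] saturate a fixed linear gain and compute ellipsoidal PRS, aiming to improve on tightenings based on open-loop predictions such as [5]. They attribute much of the remaining conservatism of their Saturation-Aware SMPC (SA-SMPC) to Markov's inequality and to the fixed set geometry. Their later work [3] uses semialgebraic sets and higher moments with the same saturated gain. The alternative, against which [1] is benchmarked, saturates each past disturbance and then forms a linear combination [6]–[8]. Without saturation, affine state feedback and affine disturbance feedback are equivalent [9]. With saturation, neither method wins every scenario in [1].

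The results in [1]–[3] are upper bounds on the tube. They leave open how much could be gained from better gains, better certificates or richer disturbance feedback. This work makes the following contributions, for violation levels $\varepsilon<1/4$.

1. **A limit for all constant gains.** On an explicit family of plants with small Gaussian noise, the best saturated gain is asymptotically no better in steady state than no feedback, although saturated disturbance feedback is arbitrarily better (Theorem 1). The bound concerns the true error distribution, so no set geometry or moment information can overcome it. No stability condition is imposed on the gain.
2. **A sharp limit for disturbance feedback.** Consider a scalar plant with time constant $T$ and two known noise moments. The saturated gain has a bounded tube as $T\to\infty$. Disturbance feedback has a tube of order $\sqrt T$ until its terms couple on the order of $T^{1/4}$ disturbances (Theorem 2), and that order suffices for a tube of width $O(\log T)$ (Theorem 3).

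The first result builds on the classical fact that saturated linear feedback cannot globally stabilize a triple integrator [11], [12]; see [13] for periodic orbits in discrete time. Loss of global stability does not by itself bound a tube, since small noise could leave almost all probability near the origin. We therefore compare the probabilities of entering and leaving the saturated regime, in the manner of Freidlin and Wentzell [14]. The second result uses the polynomial method of Nisan and Szegedy [15], the influence bound of [16], and Kingman's queueing inequality [17]. Bounded-input laws that keep a marginally stable plant bounded in mean square are known [18]. We are not aware of earlier tube lower bounds of either kind.

Section II states the problem. Sections III and IV treat saturated gains and disturbance feedback, and Section V compares them. The two longer proofs are in the appendices.

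### A. Notation

The saturation is $\varphi(t)=\max\{-1,\min\{1,t\}\}$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. The set $\mathcal M_\sigma$ contains all distributions with mean zero and covariance $\sigma^2I$, and $\mathcal N_\sigma$ is its Gaussian member. The number $q_\varepsilon$ is the $(1-\varepsilon/2)$-quantile of the standard normal distribution. For auxiliary vector processes, $\xi_i(k)$ denotes coordinate $i$ at time $k$.

## II. Problem Formulation

SA-SMPC splits the state as $x_k=z_k+e_k$ and applies $u_k=\varphi(v_k+Ke_k)$, where $(z_k,v_k)$ is the nominal trajectory. Its tube must be valid in particular for the zero nominal trajectory. We therefore study the single-input error system

$$e_{k+1}=Ae_k+Bu_k+w_k,\qquad e_0=0,\qquad |u_k|\le1, \tag{1}$$

with a scalar constrained output $Ce_k$.

**Assumption 1 (Standing conditions).** The matrix $A$ is Schur stable, the $w_k$ are i.i.d. with distribution $\mu\in\mathcal M_\sigma$ for some $\sigma>0$, and $0<\varepsilon<1/4$.

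**Definition 1 (Control laws).** A *law* $\mathbf u$ specifies each $u_k$ as a Borel function of $w_0,\dots,w_{k-1}$ with values in $[-1,1]$. The *saturated gain* $\mathbf u^K$ is the law $u_k=\varphi(Ke_k)$. A law has *order* $d$ if each $u_k$ is a sum of functions that each depend on at most $d$ of the vectors $w_0,\dots,w_{k-1}$.

The policies of [6]–[8] have order one. A polynomial of degree $d$ in saturated disturbances, the analogue of the policies in [10], has order $d$.

**Definition 2 (Tube half-width).** Let

$$r(\mathbf u,\mu)=\inf\Big\{r\ge0:\ \liminf_{k\to\infty}\Pr\{|Ce_k|\le r\}\ge1-\varepsilon\Big\},\qquad \bar r(\mathbf u)=\sup_{\mu\in\mathcal M_\sigma}r(\mathbf u,\mu).$$

Any PRS sequence, meaning sets $\mathcal R_k$ with $\Pr\{e_k\in\mathcal R_k\}\ge1-\varepsilon$, satisfies $\limsup_k\sup_{e\in\mathcal R_k}|Ce|\ge r(\mathbf u,\mu)$. The same holds for a probabilistic ultimate bound. Lower bounds on $r$ thus apply to tubes of every shape. The noise model of [1] corresponds to $\bar r$.

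## III. Limits of Saturated Gains

### A. Plant and Stationary Regime

For $T\ge\tau\ge1$, set $a=T/(T+1)$, $\bar a=1-a$ and $b=\tau/(\tau+1)$, and take

$$A=\begin{bmatrix}a&\bar a&0&0\\0&a&\bar a&0\\0&0&a&0\\0&0&0&b\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\\bar a\\0\end{bmatrix},\qquad C=\begin{bmatrix}T^{-1}&0&0&1\end{bmatrix}. \tag{2}$$

The plant consists of three identical lags in series, with a first-order load disturbance added at the output. Let $s_b=(1-b^2)^{-1/2}$, so that $s_b\ge\max\{1,\sqrt{\tau/2}\}$.

Under Gaussian noise and any $\mathbf u^K$, the error is a Markov chain with a continuous positive transition density. It has a quadratic geometric drift function, because $A$ is Schur stable and the input is bounded. Such a chain has a unique invariant distribution $\pi_{K,\sigma}$ and converges to it in total variation, uniformly over initial states in compact sets [19, Ch. 16]. Hence $r(\mathbf u^K,\mathcal N_\sigma)$ is the $(1-\varepsilon)$-quantile of $|Ce|$ under $\pi_{K,\sigma}$.

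In the stationary regime, indexed by $k\in\mathbb Z$, write

$$e_k=y(k)+\zeta(k),\qquad \zeta(k)=\sum_{j\ge1}A^{j-1}w_{k-j},\qquad y(k+1)=Ay(k)+Bu_k. \tag{3}$$

Here $y_4=0$, and $\zeta$ does not depend on $K$. The filter $\bar a/(z-a)$ has $\ell_1$ norm one, so

$$\operatorname{Var}\zeta_i\le\frac{3\sigma^2}{1-a^2}\le6T\sigma^2\quad(i\le3),\qquad \operatorname{Var}\zeta_4=s_b^2\sigma^2. \tag{4}$$

The open-loop half-width therefore satisfies

$$q_\varepsilon\sigma s_b\le r(\mathbf u^0,\mathcal N_\sigma)\le q_\varepsilon\sigma s_b(1+3/T). \tag{5}$$

### B. Slow and Fast Gains

Write $K=-[\kappa_1\ \kappa_2\ \kappa_3\ \kappa_4]$. The eigenvalues of $A+BK$ are $b$ and $\lambda_i=a+\bar as_i$, where $s_1,s_2,s_3$ are the roots of $s^3+\kappa_3s^2+\kappa_2s+\kappa_1$. Let $\omega$ be the absolute constant fixed in Appendix I.

**Definition 3 (Slow and fast gains).** A gain with $A+BK$ Schur stable is *fast* if $\min_i|s_i|>\omega$, and *slow* otherwise.

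Slow gains reject little of the load, even without saturation.

**Proposition 1 (Slow gains).** *Let $K$ be slow and $\theta=(\omega+1)\tau/T$. In the linear loop $e_{k+1}=(A+BK)e_k+w_k$ with unit noise covariance, the stationary standard deviation of $Ce$ is at least $s_b/(1+3\sqrt\theta)$.*

*Proof.* Let $\chi(z)=\prod_{i\le3}(z-\lambda_i)$. The transfer function from the fourth noise coordinate to $Ce$ is

$$Y(z)=\frac{1+c/\chi(z)}{z-b}$$

for a real constant $c$. It suffices to bound its $H_2$ norm $\|Y\|$ from below.

For real $z>1$, the Cauchy–Schwarz inequality gives $|Y(z)|\le\|Y\|/\sqrt{z^2-1}$. For $z=1+t/\tau$ with $t>0$,

$$\frac{(z-b)^2}{(z^2-1)(1-b^2)}=1+\frac{(bz-1)^2}{(z^2-1)(1-b^2)}\le1+\frac{(t-1)^2}{4t}=\frac{(1+t)^2}{4t}.$$

Consequently,

$$\Big|1+\frac c{\chi(z)}\Big|\le\frac{\|Y\|}{s_b}\cdot\frac{1+t}{2\sqrt t}. \tag{6}$$

Let $z'$ and $z''$ correspond to $t=1+4\theta$ and $t=\theta$, and put $\vartheta=\chi(z'')/\chi(z')>0$. Stability gives $|z''-\lambda_i|\le|z'-\lambda_i|$ and $|z'-\lambda_i|\ge z'-1$ for every $i$. Slowness gives $|1-\lambda_i|\le\theta/\tau$ for some $i$. Hence $\vartheta\le2\theta/(1+4\theta)$.

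Applying (6) to the identity $1-\vartheta=(1+c/\chi(z'))-\vartheta(1+c/\chi(z''))$ yields

$$\frac{1+2\theta}{1+4\theta}\le\frac{\|Y\|}{s_b}\left(\frac{1+2\theta}{\sqrt{1+4\theta}}+\frac{\sqrt\theta(1+\theta)}{1+4\theta}\right).$$

Thus $s_b/\|Y\|\le\sqrt{1+4\theta}+\sqrt\theta\le1+3\sqrt\theta$. ∎

Fast gains fail for a different reason. As the noise vanishes, the stationary distribution leaves a fixed neighborhood of the locally stable origin.

**Proposition 2 (Fast gains).** *There is an absolute constant $r_0>0$ such that, for fixed $T\ge\tau\ge1$,*

$$\lim_{\sigma\to0}\pi_{K,\sigma}\{\|e\|\le r_0\}=0,$$

*uniformly for $K$ in compact subsets of the open set of fast gains.*

*Proof.* See Appendix I. ∎

### C. The Lower Bound

The main result also covers gains that are not stabilizing and gains that depend on $\sigma$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for plant (2), for all $T\ge\tau\ge1$ and $0<\varepsilon<1/4$.*

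*(a) Under Gaussian noise,*

$$\liminf_{\sigma\to0}\ \inf_{K\in\mathbb R^{1\times4}}\ \frac{r(\mathbf u^K,\mathcal N_\sigma)}{r(\mathbf u^0,\mathcal N_\sigma)}\ \ge\ \frac1{1+c_0\sqrt{\tau/T}}.$$

*(b) Some law $\mathbf u$ of order one satisfies $\limsup_{\sigma\to0}\bar r(\mathbf u)/\sigma\le3/\sqrt\varepsilon$.*

For $T=\tau^2\to\infty$, the bound in (a) tends to one. By (5), the law in (b) then narrows the open-loop tube by a factor of order $\sqrt\tau$.

*Proof of (a).* Take $\sigma_j\to0$, gains $K_j$ and $\rho<\infty$ such that, in the stationary regime, each event $G_k=\{|Ce_k|\le\rho\sigma_j\}$ has probability at least $1-\varepsilon$. We show that

$$\rho\ge q_\varepsilon s_b/(1+3\sqrt\theta). \tag{7}$$

Together with (5) and $1/T\le\sqrt{\tau/T}\le1$, this proves (a).

*Step 1: The gains are bounded.* By (3), $y_1(k)=T(Ce_k-C\zeta(k))$. The dynamics express $y(0)$ linearly in $y_1(0),y_1(1),y_1(2)$, and $u_0$ linearly in $y_1(0),\dots,y_1(3)$, with coefficients depending only on $T$. The distribution of $\zeta/\sigma_j$ does not depend on $j$. Hence

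$$\frac{\|e_0\|}{\sigma_j}\mathbf 1_{G_0\cap G_1\cap G_2}\quad\text{and}\quad\frac{|u_0|}{\sigma_j}\mathbf 1_{G_0\cap\dots\cap G_3}\quad\text{are bounded in probability.} \tag{8}$$

Since $\Pr(G_0\cap\dots\cap G_3)\ge1-4\varepsilon>0$, there is an $M$ with $\Pr\{|u_0|\le M\sigma_j\}\ge(1-4\varepsilon)/2$ for all $j$. Once $M\sigma_j<1$, this event equals $\{|K_je_0|\le M\sigma_j\}$. Its probability is at most $M/\|K_j\|$, because $K_je_0$ contains the independent Gaussian summand $K_jw_{-1}$. So the gains are bounded, and we may assume $K_j\to K$.

*Step 2: The mass near the origin is linear.* Pass to a subsequence along which the distributions $\nu_j$ of $e_0/\sigma_j$ converge vaguely to a measure $\nu$, of mass $\eta\in[0,1]$. Let $\mathsf P_j$ be the transition kernel of $e_k/\sigma_j$. Let $\mathsf P$ be that of the linear loop with gain $K$ and standard Gaussian noise.

For continuous compactly supported $f\ge0$, we have $\mathsf P_jf\to\mathsf Pf$ uniformly on compact sets. Inserting a continuous compactly supported cutoff on the right of $\int f\,d\nu_j=\int\mathsf P_jf\,d\nu_j$ and passing to the limit gives $\nu\ge\nu\mathsf P$. The two masses agree, so $\nu=\nu\mathsf P$.

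If $\eta>0$, the characteristic function of $\nu/\eta$ at $t$ has modulus at most $\exp(-\frac12\sum_{i\ge0}\|t^\top(A+BK)^i\|^2)$. It is nonzero near $t=0$. Therefore $A+BK$ is Schur stable, and $\nu/\eta$ is the stationary Gaussian distribution of the linear loop.

*Step 3: The remaining mass violates the constraint often.* Let $F_k=\{\|e_k\|>M\sigma_j\}$, and write $o(1)$ for terms that vanish as $j\to\infty$ and then $M\to\infty$. Then $\Pr F_0=1-\eta+o(1)$.

As the gains are bounded, $\|e_k\|\le c(\|e_0\|+\|w_0\|+\|w_1\|)$ for $k=1,2$, with $c$ independent of $j$. Also $\nu_j\{M/(2c)\le\|x\|\le M\}=o(1)$. Hence $\Pr(F_k\setminus F_0)=o(1)$. Stationarity and (8) now give

$$3\Pr(F_0\cap G_0)\le\sum_{k=0}^2\Pr(F_0\cap G_k)+o(1)\le2\Pr F_0+\Pr(F_0\cap G_0\cap G_1\cap G_2)+o(1)=2(1-\eta)+o(1).$$

Since $\Pr(G_0\setminus F_0)\le\nu\{|Cx|\le\rho\}+o(1)$, we obtain

$$1-\varepsilon\le\nu\{|Cx|\le\rho\}+\tfrac23(1-\eta).$$

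Because $1-\varepsilon>2/3$, this forces $\eta>0$ and $\nu\{|Cx|\le\rho\}\ge\eta(1-\varepsilon)$. By Step 2, $A+BK$ is Schur stable. If $K$ were fast, Proposition 2 would give $\eta=0$. So $K$ is slow, and Proposition 1 gives (7).

*Proof of (b).* The filter

$$H(z)=-\frac{Tb^3(z-a)^3}{\bar a^3z^3(z-b)}$$

is stable and strictly proper. Let $c$ be the $\ell_1$ norm of its impulse response, and let $\hat w_k$ be the fourth coordinate of $w_k$. Set $\tilde w_k=\varphi(c\hat w_k)/c$ and $u=H\tilde w$. This law has order one and $|u_k|\le1$.

The output is the sum of the open-loop response to the first three noise coordinates and of

$$(z^{-1}+bz^{-2}+b^2z^{-3})\hat w+\frac{b^3z^{-3}}{z-b}(\hat w-\tilde w).$$

For every $\mu\in\mathcal M_\sigma$, the last term has mean absolute value at most $(\tau+1)c\sigma^2=o(\sigma)$. As in (4), the other terms together have second moment at most $(6/T+3)\sigma^2\le9\sigma^2$. Markov's and Chebyshev's inequalities give the claim. ∎

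The bound carries over to the receding-horizon closed loop of SA-SMPC, whose nominal state and input tend to zero when the interpolation weights are summable [1, Prop. 8].

**Corollary 1 (Closed loop).** *Let plant (2), with Gaussian noise, be driven by $u_k=\varphi(v_k+K(x_k-z_k))$, where $z_k,v_k$ are causal and tend to zero in probability. If $\Pr\{|Cx_k|\le r\}\ge1-\varepsilon$ for all $k$, then $r\ge r(\mathbf u^K,\mathcal N_\sigma)$.*

*Proof.* Let $x_k^N$ result from applying $u=\varphi(Kx)$ for $N$ steps from $x_{k-N}$, with the same noise. Since $\varphi$ is Lipschitz, $x_k-x_k^N\to0$ in probability for fixed $N$. The sequence $x_k$ is tight, so the distribution of $x_k^N$ approaches $\pi_{K,\sigma}$ as $N\to\infty$, uniformly in $k\ge N$. Thus $x_k$ converges weakly to $\pi_{K,\sigma}$, and $\pi_{K,\sigma}\{|Cx|\le r\}\ge1-\varepsilon$. ∎

**Remark 1 (The base PRS can be order-optimal).** Take $\tau=T$, $K=0$ and $P=\operatorname{diag}(T^{-2},4T^{-2},16T^{-2},1)$. Then $A^\top PA\preceq\lambda P$ with $\lambda=1-\bar a/2$. The base PRS of [1, Lemma 1] lie in $\{e^\top Pe\le\sigma^2\operatorname{Tr}P/(\varepsilon(1-\lambda))\}$. Since $CP^{-1}C^\top=2$ and $\operatorname{Tr}P\le22$, their half-width is at most $14\sigma\sqrt{T/\varepsilon}$. By Theorem 1(a) and (5), as $\sigma\to0$, no gain and no tube construction improve this by more than a factor depending only on $\varepsilon$.

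## IV. Limits of Disturbance Feedback

Theorem 1 suggests replacing the saturated gain by disturbance feedback. To see the limits of that choice, consider

$$e_{k+1}=ae_k+u_k+w_k,\qquad a=\frac T{T+1},\qquad T\ge2,\qquad C=1. \tag{9}$$

Put $R=\sigma\sqrt{T/\varepsilon}$. Since $(1-a^2)^{-1}\le T$, Chebyshev's inequality gives $\bar r(\mathbf u^0)\le R$.

### A. The Saturated Gain

We use Kingman's inequality [17]: if $Q_0=0$ and $Q_{k+1}=\max\{0,Q_k+w_k-1\}$, with $w_k$ i.i.d. of mean zero and variance $\sigma^2$, then $\mathbb E\,Q_k\le\sigma^2/2$ for all $k$.

**Proposition 3.** *For plant (9) and $K=-a$, we have $\bar r(\mathbf u^K)\le(\sigma+\sigma^2)/\varepsilon$ for every $T$.*

*Proof.* Put $f_k=ae_k-\varphi(ae_k)$, so that $e_{k+1}=f_k+w_k$. Then $f_{k+1}\le\max\{0,f_k+w_k-1\}$, and induction gives $f_k\le Q_k$. The same argument applies to $-f_k$ with noise $-w_k$. Hence $\mathbb E|e_k|\le\sigma^2+\sigma$, and Markov's inequality applies. ∎

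### B. The Lower Bound

We use A. A. Markov's polynomial inequality [20]: a polynomial of degree at most $d$ that is bounded by one in modulus on $[0,\Lambda]$ has derivative bounded by $2d^2/\Lambda$ there. The first half of the next proof is the known sensitivity argument of [15], [16].

**Lemma 1.** *Let $f:\{0,1\}^k\to[-1,1]$ be a sum of functions of at most $d$ bits each. If the bits of $X$ are independent and equal one with probability $p$, then $\mathbb E|f(X)-f(0)|\le4d^2p$.*

*Proof.* Fix a point $x$ and an index set $J$, and let $x^j$ be $x$ with bit $j$ flipped. Flip each bit in $J$ independently with probability $t$. The expected value of $f$ is then a polynomial in $t$ of degree at most $d$, bounded by one on $[0,1]$. Its derivative at zero is $\sum_{j\in J}(f(x^j)-f(x))$. Choosing $J$ to collect the positive terms, and then the negative terms, gives

$$\sum_j|f(x^j)-f(x)|\le4d^2\qquad\text{for every }x.$$

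For $g=|f-f(0)|$, differentiation of the product measure gives $\frac d{dp}\mathbb E\,g(X)\le\mathbb E\sum_j|g(X^j)-g(X)|\le4d^2$. Integrate from $p=0$. ∎

**Theorem 2.** *For plant (9) and $0<\varepsilon<1/4$, there is a three-point distribution $\mu\in\mathcal M_\sigma$ such that every law of order $d\ge1$ satisfies*

$$\Pr\{|e_k|\ge R/8-128d^2\}\ge1.2\,\varepsilon\qquad\text{for all }k>T.$$

*In particular, $\bar r(\mathbf u)\ge r(\mathbf u,\mu)\ge R/16$ whenever $d\le\sqrt R/50$.*

*Proof.* Let $p=8\varepsilon/T$. Let $w_k$ equal $\pm R/\sqrt8$ with probability $p/2$ each, and zero otherwise. Its variance is $\sigma^2$. Write $w_k$ as a Bernoulli bit times an independent signed amplitude.

Let $\bar u_j$ be the input when all disturbances vanish. Conditioning on the amplitudes and applying Lemma 1 gives $\mathbb E|u_j-\bar u_j|\le4d^2p$. Therefore

$$e_k=X_k+E_k,\qquad X_k=c_k+\sum_{j<k}a^jw_{k-1-j},\qquad \mathbb E|E_k|\le4d^2p(T+1)\le64\varepsilon d^2,$$

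where $c_k$ is deterministic. Thus $\Pr\{|E_k|>128d^2\}\le\varepsilon/2$.

With probability at least $1-\exp(-8\varepsilon)\ge3.4\varepsilon$, some $w_{k-1-j}$ with $j\le T$ is nonzero. Its weight is $a^j\ge0.36$, so reversing its sign changes $X_k$ by at least $R/4$. Condition on all bits and all other signs. At least one of the two equally likely signs gives $|X_k|\ge R/8$. Hence $\Pr\{|X_k|\ge R/8\}\ge1.7\varepsilon$, and the claim follows. ∎

### C. Sharpness of the Threshold

**Theorem 3.** *Fix $\sigma>0$ and $0<\varepsilon<1/4$. For all sufficiently large $T$, plant (9) admits a law of order at most $101\sqrt R$ such that*

$$\Pr\{|e_k|\le c\ln T\}\ge1-\varepsilon\qquad\text{for all }k\text{ and all }\mu\in\mathcal M_\sigma,$$

*where $c$ depends only on $\sigma$ and $\varepsilon$.*

*Proof.* See Appendix II. ∎

## V. Comparison and Discussion

Table I collects the orders of $\bar r$ for fixed $\varepsilon$. In the noise model of [1], each architecture can be worse than the other by an unbounded factor.

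**Table I. Worst-case tube half-widths**

| Law | Plant (2), $\sigma\to0$ | Plant (9), fixed $\sigma$, $T\to\infty$ |
|---|---|---|
| No feedback | $\Theta(\sigma\sqrt\tau)$ | $\Theta(\sqrt T)$ |
| Best saturated gain | $\Theta(\sigma\sqrt\tau)$ | $O(1)$ |
| Best law of order one | $O(\sigma)$ | $\Theta(\sqrt T)$ |

These are worst-case examples, and they do not preclude improvements on a given plant. Theorem 1(a) concerns constant gains and the steady state. It says nothing about a fixed finite horizon, and the constant $c_0$ produced by the proof is very large.

Theorem 2 uses a non-Gaussian distribution, although the law may be designed with full knowledge of it. It limits the policy optimized over a prediction horizon longer than $T$. Re-solving at every step can produce a closed loop of higher order.

## VI. Conclusion

On plant (2), with small noise and $T\gg\tau$, the saturated gain itself prevents any substantial improvement of the open-loop tube. Better certificates cannot remove this obstacle. Disturbance feedback removes it, but on plant (9) it needs order $\Theta(\sqrt R)$ to improve the open-loop half-width by more than a constant factor. A version of Theorem 1 at a prescribed noise level remains open.

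## Appendix I: Proof of Proposition 2

### A. Constants and Scaling

Let $R_0=2048$. Fix an integer $m\ge75$ with

$$2(m^2-74m)^2-72(1+4m)^3\ge R_0^2, \tag{10}$$

and put $D=3(1+4m)^3+2$. Then fix $\Omega\ge\max\{D,640R_0\}$ so large that $R_1=\Omega/640$ satisfies

$$(R_1/1024)^2\ge456\,(16mD^2\Omega+1). \tag{11}$$

Set $\omega=144\Omega$. All of these constants are absolute.

Let $K$ be fast. Stability gives $\operatorname{Re}s_i<1$ and $|s_i|<2T+1\le3T$. Real roots are therefore negative, and

$$\kappa_1=\prod_i(-s_i)>\omega^3,\qquad|\kappa_2|\le3\kappa_1/\omega,\qquad|\kappa_3|\le3\kappa_1/\omega^2,\qquad T>\omega/3.$$

Put $\xi=(\Omega^3y_1,\Omega^2y_2,\Omega y_3)$, $h=\Omega/T$ and $g=\kappa_1/\Omega^3$. Then (3) becomes

$$\xi^+=a(\xi+hf),\qquad f=(\xi_2,\xi_3,u),\qquad u=-\varphi\big(g(\xi_1+\alpha\xi_2+\beta\xi_3+\Delta)\big), \tag{12}$$

where $\alpha=\Omega\kappa_2/\kappa_1$, $\beta=\Omega^2\kappa_3/\kappa_1$, and $\Delta=\sum_{i\le4}\gamma_i\zeta_i$ with $\gamma_i=\kappa_i/g$. These parameters satisfy

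$$g\ge1,\qquad h,|\alpha|,|\beta|\le1/48,\qquad|\gamma_2|,|\gamma_3|\le\gamma_1.$$

Divide time into blocks of $L=\lceil1/h\rceil$ steps, so that $1\le Lh\le2$.

### B. A Trapping Region

We use the Chetaev-type instability function

$$V(\xi)=2\xi_2^2-4\xi_1\xi_3+|\xi_1+\xi_2|+2|\xi_2+8\xi_3|.$$

**Lemma 2.** *Let $R_0\le\rho\le R_1$. If $V(\xi(k))\ge\rho^2$ and $h\sum_{j=k}^{k+L-1}|\Delta(j)|\le\rho/1024$, then $V(\xi(k+L))\ge\rho^2+1$.*

*Proof.* Let $\delta=\alpha\xi_2+\beta\xi_3+\Delta$. Since $g\ge1$, we have $-u(\xi_1+\delta)\ge|\xi_1+\delta|-1$, and hence $-u\xi_1\ge|\xi_1|-2|\delta|-1$. From $\xi$ to $\xi+hf$, the quadratic part of $V$ increases by

$$-4hu\xi_1+2h^2(\xi_3^2-2u\xi_2)\ge h\big(4|\xi_1|-8|\delta|-4-4h|\xi_2|\big).$$

Let $\varsigma,\varsigma'\in\{\pm1\}$ be signs of $\xi_1+\xi_2$ and $\xi_2+8\xi_3$. Then $\varsigma\xi_2\ge|\xi_2|-2|\xi_1|$ and $\varsigma'\xi_3\ge|\xi_3|-|\xi_2|/4$. By convexity, the rest of $V$ increases by at least

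$$h\varsigma(\xi_2+\xi_3)+2h\varsigma'(\xi_3+8u)\ge h\big(-2|\xi_1|+\tfrac12|\xi_2|+|\xi_3|-16\big).$$

Adding the two bounds gives

$$V(\xi+hf)\ge V(\xi)+h\big(\tfrac14\|\xi\|_1-20-8|\Delta|\big). \tag{13}$$

Suppose $V(\xi)\ge v$ with $\rho^2/4\le v\le4\rho^2$. As $V(\xi)\le4(\|\xi\|_1+2)^2$, we have $\|\xi\|_1\ge\rho/4-2$. So (13) gives $V(\xi+hf)\ge v'$, where $v'=v+h(\rho/32-8|\Delta|)\le5\rho^2$. Moreover, $V(ax)\ge a^2V(x)$ for all $x$, and $1-a^2\le2h/\Omega$. Using $\rho\le\Omega/640$,

$$V(\xi^+)\ge a^2v'\ge v'-10h\rho^2/\Omega\ge v+h(\rho/64-8|\Delta|).$$

Iterate over the block, starting from $v=\rho^2$. The successive lower bounds stay within $\rho/32$ of $\rho^2$, so the iteration is valid. The last one is at least $\rho^2+\rho/128\ge\rho^2+1$. ∎

Let $\psi(k)$ be the piecewise linear function that takes the values $0,-D,-D,D,D,0$ at $k/L=0,1,m-1,m+1,2m-1,2m$, and vanishes afterwards. Put $N=(2m+\lceil R_1^2\rceil)L$.

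**Lemma 3.** *If $\|\xi(0)\|_1\le1$ and $|\Delta(k)-\psi(k)|\le1$ for $0\le k<N$, then $V(\xi(N))\ge R_1^2$.*

*Proof.* For $k\le2mL$ and any inputs, induction gives $|\xi_i(k)|\le(1+kh)^{4-i}\le(1+4m)^{4-i}$. By the choice of $D$, we have $u=1$ where $\psi=-D$, and $u=-1$ where $\psi=D$. Thus $u$ differs on at most $4L$ steps from the input that equals $1$ for $mL$ steps and then $-1$ for $mL$ steps.

Apply this reference input from the zero state, with $a$ replaced by one. At time $2mL$ it gives $\xi_3=0$ and $\xi_2=(mLh)^2\ge m^2$.

In the true system, the multiplications by $a$ change each of $\xi_2,\xi_3$ by at most $4m(1+4m)^2/\Omega\le1$ in total. The third coordinates of the two trajectories therefore differ by at most $1+8Lh+1\le18$. The second coordinates differ by at most $2+72m\le74m$. By (10), $V(\xi(2mL))\ge R_0^2$.

Afterwards $|\Delta|\le1$, so $h\sum|\Delta|\le2=R_0/1024$ on each block. By Lemma 2, $V\ge\min\{R_0^2+i,R_1^2\}$ after $i$ further blocks. ∎

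### C. Entry and Exit Probabilities

By stationarity, the probabilities

$$p_{\rm in}=\Pr\{V(\xi(0))<R_1^2\le V(\xi(N))\},\qquad p_{\rm out}=\Pr\{V(\xi(N))<R_1^2\le V(\xi(0))\}$$

are equal. Define $S=\max\{\gamma_1^2T,\ \gamma_4^2\tau\min(1,h\tau)\}$.

*Exit.* Fix signs $\varsigma_j$ and consider the Gaussian variable $h\sum_{j<L}\varsigma_j\Delta(j)$. By (4), the first three coordinates of $\zeta$ contribute a variance of at most $(6\gamma_1)^2\,6T\sigma^2\le216S\sigma^2$. The fourth coordinate is independent of them and has autocovariance $\sigma^2s_b^2b^{|j|}$. It contributes at most

$$\gamma_4^2h^2L\cdot2\tau\sigma^2\min(L,3\tau)\le12S\sigma^2.$$

By Lemma 2, exit requires $h\sum|\Delta|>R_1/1024$ on some block. A union bound over blocks and signs, the Gaussian tail bound and (11) give

$$p_{\rm out}\le N2^L\exp\Big(-\frac{16mD^2\Omega+1}{S\sigma^2}\Big). \tag{14}$$

*Entry.* Since $hT=\Omega\ge1$, we can choose $(i,t)\in\{(1,T),(4,\tau)\}$ with $S=\gamma_i^2t\min(1,ht)$. For $k\ge0$, shift the mean of coordinate $i$ of $w_k$ by

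$$\gamma_i^{-1}\Big(\psi(k+1)-\frac t{t+1}\psi(k)\Big).$$

The $i$-th unit vector is an eigenvector of $A$ with eigenvalue $t/(t+1)$, so this shift adds exactly $\psi$ to $\Delta$. As $ht\le\Omega$, the sum $J$ of the squared shifts satisfies

$$J\le\frac{4m}h\cdot\frac{D^2(h+1/t)^2}{\gamma_i^2}=\frac{4mD^2}S\cdot\frac{(1+ht)^2\min(1,ht)}{ht}\le\frac{16mD^2\Omega}S.$$

Let $\mathcal A=\{\|\xi(0)\|_1\le1,\ \|\zeta(0)\|\le\sqrt\sigma\}$ and $\mathcal B=\{\max_{0\le k<N}|\Delta(k)-\psi(k)|\le1\}$. Condition on a past in $\mathcal A$. For small $\sigma$, the event $\mathcal B$ has probability at least $1/2$ under the shifted noise. The likelihood ratio of the shift has second moment $\exp(J/\sigma^2)$. By Cauchy–Schwarz, $\mathcal B$ has probability at least $\frac14\exp(-J/\sigma^2)$ under the true noise.

On $\mathcal A$ we have $V(\xi(0))\le36<R_1^2$, so Lemma 3 gives $p_{\rm in}\ge\frac14\Pr(\mathcal A)\exp(-J/\sigma^2)$. Comparing with (14),

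$$\Pr(\mathcal A)\le4N2^L\exp\big(-1/(S\sigma^2)\big)\longrightarrow0.$$

The numbers $N$ and $L$ do not depend on $K$, and the $\gamma_i$ are bounded on compact sets of fast gains. All estimates are therefore uniform on such sets.

Finally, let $r_0=1/(6\Omega^3)$. If $\|e_0\|\le r_0$ and $\|\zeta(0)\|\le\sqrt\sigma\le r_0$, then $\mathcal A$ occurs. Since $\Pr\{\|\zeta(0)\|>\sqrt\sigma\}\to0$, the proposition follows. ∎

## Appendix II: Proof of Theorem 3

We build an additive input that has a narrow tube but may exceed the input limit. We then enforce the limit with a polynomial of low degree. Throughout, $w_j=0$ for $j<0$, and all estimates are uniform in $k$ and $\mu\in\mathcal M_\sigma$.

*Step 1: An additive input.* Put

$$\gamma=\frac\varepsilon{8\sigma^2},\qquad\ell_0=\Big\lceil\frac{4\ln^2T}\gamma\Big\rceil,\qquad\ell_1=\lceil T^{1/5}\rceil,\qquad b_i=(\gamma\ell_i)^{-1/2},$$

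and take $T$ large enough that $\ell_1\ge\ell_0$. A disturbance $w$ is cancelled over $\ell(w)=\max\{\ell_0,\lceil\gamma w^2\rceil\}$ steps by the inputs

$$\psi_s(w)=-\frac{a^sw}{\ell(w)}\mathbf 1\{s\le\ell(w)\},\qquad s\ge1.$$

Since $|w|\le\sqrt{\ell(w)/\gamma}$ and $\mathbb E\,w^2=\sigma^2$,

$$|\psi_s(w)|\le\frac{a^s}{\sqrt{\gamma\max(s,\ell_0)}},\qquad\mathbb E\big[|w|\mathbf 1\{\gamma w^2>\ell_i\}\big]\le\gamma\sigma^2b_i. \tag{15}$$

The input $\tilde u_k=\sum_{s\ge1}\psi_s(w_{k-s})$ produces the state

$$\tilde e_k=\sum_{s\ge1}a^{s-1}w_{k-s}\max\Big\{0,\ 1-\frac{s-1}{\ell(w_{k-s})}\Big\}.$$

Call $w$ *large* if $\gamma w^2>\ell_0$. The probability that some large disturbance contributes to $\tilde e_k$ is at most $\mathbb E[\ell(w)\mathbf 1\{w\text{ large}\}]\le2\gamma\sigma^2=\varepsilon/4$.

The other disturbances contribute a sum of at most $\ell_0$ independent terms, with variance at most $\sigma^2\ell_0$. By (15) and $\mathbb E\,w=0$, its mean has modulus at most $\ell_0\gamma\sigma^2b_0\le\sigma\sqrt{\ell_0}$. Markov's inequality gives

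$$\Pr\{|\tilde e_k|>8\sigma\sqrt{\ell_0}/\varepsilon\}\le\varepsilon/2. \tag{16}$$

*Step 2: Enforcing the input limit.* Split $\tilde u_k=U_k+U_k'$ into the lags $s\le\ell_1$ and $s>\ell_1$, and put $Z_k=\sum_{s>\ell_1}|\psi_s(w_{k-s})|$. By (15), for every disturbance sequence,

$$|U_k'|\le Z_k\le\sum_{s\ge1}\frac{a^s}{\sqrt{\gamma s}}\le\Lambda:=\sqrt{\pi(T+1)/\gamma}.$$

Let $n=\lceil\sqrt{20\Lambda}\rceil$. The Fejér kernel defines a polynomial $F$ of degree $n-1$ through

$$F(\Lambda\sin^2t)=\frac{\sin^2nt}{n^2\sin^2t}.$$

On $[0,\Lambda]$ it satisfies $0\le F\le1$, $F(0)=1$ and $zF(z)\le\Lambda/n^2\le1/20$. For large $T$, Markov's polynomial inequality gives $1-F(z)\le2n^2z/\Lambda\le160z$. Hence $G=1-(1-F)^{10}$ satisfies

$$0\le zG(z)\le10zF(z)\le\tfrac12,\qquad0\le1-G(z)\le(160z)^{10}.$$

Define

$$u_k=\tfrac12\varphi(2U_k)+U_k'\,G(Z_k).$$

Then $|u_k|\le1$ for every disturbance sequence. The first term depends on at most $\ell_1$ disturbances. The second is a polynomial of degree at most $10n$ in sums of functions of single disturbances. Since $\Lambda=R\sqrt{8\pi(1+1/T)}$, the order is at most $\max\{\ell_1,10n\}\le101\sqrt R$ for large $T$.

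*Step 3: The modification is negligible.* By (15), the summands of $U_k$ are bounded by $b_0$, and $|\mathbb E\,U_k|\le2\gamma\sigma^2b_0$. Their second moments sum to at most $\sigma^2/\ell_0=\gamma\sigma^2b_0^2$. The summands of $Z_k$ lie in $[0,b_1]$, and $\mathbb E\,Z_k\le\gamma\sigma^2b_1$.

Using independence, $\gamma\sigma^2\le1/32$, and $\exp(t)\le1+t+t^2$ for $|t|\le1$, we get

$$\mathbb E\exp(|U_k|/b_0)\le3,\qquad\mathbb E\exp(Z_k/b_1)\le2.$$

As $b_0\le1/(2\ln T)$ and $b_1=O(T^{-1/10})$, it follows that

$$\mathbb E|u_k-\tilde u_k|\le3b_0\exp\big(-1/(2b_0)\big)+160^{10}\,\mathbb E\,Z_k^{11}=o(1/T).$$

Hence $\mathbb E|e_k-\tilde e_k|\le(T+1)\,o(1/T)\le\varepsilon/2$ for large $T$. Combining this with (16) gives

$$\Pr\{|e_k|>1+8\sigma\sqrt{\ell_0}/\varepsilon\}\le\varepsilon.$$

Since $\sqrt{\ell_0}=O(\ln T)$, the theorem follows. ∎
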